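# A QP-free algorithm for nonlinear semidefinite programming: global convergence without nondegeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yang and Jian proved, under a nondegeneracy assumption, that the accumulation points of their QP-free algorithm for nonlinear semidefinite programming are KKT points or stationary points with a possibly indefinite multiplier. We show that the second case occurs even on a strongly convex problem. We then give a new algorithm, which also solves two linear systems with one coefficient matrix per iteration. The data are continuously differentiable, and the Hessian estimates are bounded and uniformly positive definite.

Without equality constraints, and from a strictly feasible start, it is a feasible descent method. All its accumulation points satisfy asymptotic KKT conditions, with no constraint qualification. For general problems, every accumulation point is a KKT point if the iterates are bounded and an extended Robinson condition holds at their accumulation points. A version with an arbitrary start replaces that condition by a local error bound and the absence of infeasible stationary accumulation points. In each of these settings, bounded iterates converge as a whole when the data are real analytic.

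**MSC:** Primary 90C30; secondary 90C22

**Keywords:** nonlinear semidefinite programming; QP-free algorithm; KKT conditions; degeneracy; global convergence

## 1 Introduction

This paper deals with the nonlinear semidefinite program (NLSDP)

$$\min f(x)\quad\text{s.t.}\quad \mathcal A(x)\preceq0,\quad h(x)=0. \tag{1.1}$$

Throughout, $f:R^n\to R$, $h:R^n\to R^l$ and $\mathcal A:R^n\to\mathcal S^m$ are continuously differentiable, and $\mathcal S^m$ is the space of real symmetric matrices of order $m$. Convexity is not assumed, and $l=0$ is allowed.

Global convergence under weak regularity assumptions is known for several methods that solve optimization subproblems. Andreani *et al.* [1] showed that an augmented Lagrangian method generates asymptotic KKT sequences. Stronger asymptotic conditions and weak constraint qualifications were studied in [2, 3]. Yamakawa and Okuno [4] and Okabe *et al.* [5] analyzed stabilized sequential quadratic semidefinite methods without a constraint qualification. Yamashita *et al.* [6] and Arahata *et al.* [7] gave interior point methods whose outer iterates approximately solve barrier problems. For semialgebraic nonlinear programs, Bolte and Pauwels [8] proved convergence of the whole sequence for SQP-type methods under a constraint qualification.

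QP-free methods replace the subproblem by a fixed number of systems of linear equations (SLEs). Panier *et al.* [9] proved that the accumulation points of such a method for nonlinear programming are stationary. To obtain the correct sign of the multipliers, they assumed that stationary points are isolated. Qi and Qi [10] and Bakhtiari and Tits [11] removed that assumption, under linear independence of the active gradients. Aroztegui *et al.* [12] extended the feasible direction method of Herskovits [13] to matrix constraints.

The work closest to ours is that of Li, Yang and Jian [14]; see also the penalty-free variant [15]. Theorem 4.1 of [14] assumes nondegeneracy wherever $\mathcal A(x)\preceq0$ (A1), bounded iterates (A2), $C^2$ data (A3), and uniform bounds on the multiplier and Hessian estimates (A4, A5). It concludes that each accumulation point is a KKT point *or a stationary point*, whose multiplier need not be positive semidefinite. Nondegeneracy is restrictive. For example, A1 fails whenever $\mathcal A$ is block diagonal and two blocks are singular at the same point with $\mathcal A(x)\preceq0$.

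We give an algorithm with the same number of SLEs per iteration, weaker hypotheses and a stronger conclusion. With the bounds A5 on the Hessian estimates, we prove the following.

1. If $l=0$ and the start is strictly feasible, the iterates are strictly feasible and $f$ decreases at every step. Every accumulation point is an asymptotic KKT point, and it is a KKT point if Robinson's condition holds there. None of A1–A4 is used.
2. For any $l$, every accumulation point is a KKT point if the start satisfies $\mathcal A(x^0)\prec0$, the iterates are bounded, and an extended Robinson condition holds at their accumulation points. This covers the setting of [14]. A second mode accepts any start. It replaces the Robinson condition by an error bound at feasible accumulation points and the absence of infeasible stationary ones.
3. In these settings, if the data are real analytic and an accumulation point exists, the whole sequence converges.

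Strict complementarity, second order conditions and isolatedness are never assumed. To our knowledge, no earlier QP-free method for NLSDP is known to have only KKT accumulation points without nondegeneracy. A change of algorithm is necessary: we show that the algorithm of [14] can converge to a non-KKT point under A1–A5.

Several ingredients are known. Deflecting a descent direction by a second SLE comes from [9, 13]. Our first direction is a regularized affine scaling direction; affine scaling alone can fail even for linear semidefinite programs [16]. Chen *et al.* [17] combined normalized Euclidean gradients of the objective and the logarithmic barrier with a fixed weight. We normalize in a barrier metric and let the weight tend to one at the boundary. The main new step, Lemmas 4.3 and 4.4, shows that the resulting iteration cannot accumulate at a spurious boundary point. The penalty update is modeled on [18, 19], and the analytic case adapts arguments of Kurdyka [20] and Absil *et al.* [21].

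Section 2 collects definitions and known facts. Section 3 states the algorithm, and Section 4 proves its convergence. Two examples are given in Section 5, followed by concluding remarks.

## 2 Preliminaries

We write $\langle X,Y\rangle=\operatorname{Tr}(Y^TX)$ and $\operatorname{sym}(X)=(X+X^T)/2$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and a star on a linear map denotes its adjoint. Let $\Omega$ be the feasible set of (1.1), and put

$$\mathcal F=\{x:\mathcal A(x)\preceq0\},\qquad \mathcal F_0=\{x:\mathcal A(x)\prec0\},$$

$$v(x)=\max\{0,\lambda_{\max}(\mathcal A(x)),\|h(x)\|_\infty\},\qquad L(x,\Lambda,\mu)=f(x)+\langle\Lambda,\mathcal A(x)\rangle+\mu^Th(x).$$

**Definition 2.1** A point $x^*\in\Omega$ is a *KKT point* if $\nabla_xL(x^*,\Lambda,\mu)=0$ and $\Lambda\mathcal A(x^*)=0$ for some $\Lambda\succeq0$ and $\mu\in R^l$. It is an *asymptotic KKT point* if there are $x^k\to x^*$, $\Lambda_k\succeq0$ and $\mu_k\in R^l$ with

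$$\nabla_xL(x^k,\Lambda_k,\mu_k)\to0,\qquad \Lambda_k\mathcal A(x^k)\to0. \tag{2.1}$$

This is the form of the asymptotic conditions in which the complementarity product tends to zero; compare [2, 5]. If the multipliers in (2.1) are bounded, then $x^*$ is a KKT point.

We use three regularity conditions at a point $x$.

**(M)** There is $w\in R^n$ with $\mathcal A(x)+D\mathcal A(x)w\prec0$.

**(E)** $x\in\Omega$, and there is $\kappa>0$ with $\operatorname{dist}(x',\Omega)\le\kappa v(x')$ for all $x'$ near $x$.

**(R)** $x\in\mathcal F$, and the system

$$D\mathcal A(x)^*\Lambda+\nabla h(x)\mu=0,\qquad \operatorname{sym}(\Lambda\mathcal A(x))=0 \tag{2.2}$$

has no solution $(\Lambda,\mu)\ne0$ with $\Lambda\succeq0$.

We call (R) the extended Robinson condition. Assumption A1 of [14] says that, for every $x\in\mathcal F$, system (2.2) has no nonzero solution in $\mathcal S^m\times R^l$ at all. Thus A1 implies (R).

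**Definition 2.2** Let $\tau\in\{0,1\}$, and let $x\in\mathcal F$ if $\tau=0$. We call $x$ an *infeasible stationary point* if $v(x)>0$ and there is $(\Lambda,\mu)\neq0$ with $\Lambda\succeq0$ and

$$D\mathcal A(x)^*\Lambda+\nabla h(x)\mu=0,\qquad \langle\Lambda,\mathcal A(x)\rangle+\mu^Th(x)=(\tau\operatorname{Tr}\Lambda+\|\mu\|_1)v(x). \tag{2.3}$$

These are the Fritz John conditions for minimizing $v$ over $\mathcal F$ when $\tau=0$, and over $R^n$ when $\tau=1$.

**Lemma 2.1** *Let (R) hold at $x$. Then $x$ is not an infeasible stationary point for $\tau=0$. If $x\in\Omega$, then (M) and (E) hold at $x$.*

*Proof* For $\tau=0$ we have $\langle\Lambda,\mathcal A(x)\rangle\le0$ and $\mu^Th(x)\le\|\mu\|_1v(x)$. So (2.3) forces $\langle\Lambda,\mathcal A(x)\rangle=0$, and hence (2.2). At a feasible point, (R) is the dual form of Robinson's constraint qualification, which implies (M) and (E) [22, Section 2.3]. □

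Globally subanalytic sets include the semialgebraic sets and the graphs of real analytic maps restricted to compact balls. The class is closed under finite Boolean operations, products and projections. A map is globally subanalytic if its graph is.

**Lemma 2.2** ([23, 24]) *The following statements hold.*

1. *A globally subanalytic subset of $R$ is a finite union of points and intervals.*
2. *A globally subanalytic family of nonempty sets has a globally subanalytic selection.*
3. *For small $s>0$, a globally subanalytic function on $(0,s_0)$ equals a convergent Puiseux series $\sum_{i\ge i_0}\alpha_is^{i/q}$, with integers $i_0$ and $q\ge1$.*

## 3 The algorithm

The algorithm has two modes. The *interior mode* $\tau=0$ starts in $\mathcal F_0$ and stays there, as in [14]. The *elastic mode* $\tau=1$ starts anywhere. In both modes we work with a problem

$$\min F_\sigma(y)\quad\text{s.t.}\quad\mathcal G(y)\preceq0. \tag{3.1}$$

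In the *plain case*, $l=0$ and $\tau=0$, we take $y=x$, $F_\sigma=f$ and $\mathcal G=\mathcal A$. Terms containing $z$ or $\mu$ below are then omitted. Otherwise, in the *penalized case*, we take $y=(x,z)\in R^{n+1}$ and

$$F_\sigma(y)=f(x)+\sigma z,$$

$$\mathcal G(y)=\operatorname{diag}\big(\mathcal A(x)-\tau zI,\ \operatorname{Diag}h(x)-zI,\ -\operatorname{Diag}h(x)-zI,\ -z\big).$$

Let $p$ be the order of $\mathcal G$, and define

$$S(y)=-\mathcal G(y),\qquad \mathcal D=\{y:S(y)\succ0\},\qquad B(y)=-\log\det S(y).$$

Then $\nabla B(y)=D\mathcal G(y)^*S(y)^{-1}$. In the penalized case, $y\in\mathcal D$ means that $z>v(x)$ and, if $\tau=0$, that $x\in\mathcal F_0$.

At an iterate $y^k\in\mathcal D$, put $S_k=S(y^k)$, $J_k=D\mathcal G(y^k)$ and

$$\theta_k=\frac1{1+\operatorname{Tr}S_k^{-1}},\qquad r_k=\frac1{1+\max\{B(y^k),0\}},\qquad \xi_k=\frac1{2+\log(1/r_k)}. \tag{3.2}$$

Note that $r_k\le1$, $\xi_k\le1/2$ and

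$$\theta_k\le\lambda_{\min}(S_k)\le(\det S_k)^{1/p}. \tag{3.3}$$

Given $H_k\succ0$, we solve two SLEs in $(d,\Gamma)$, where $\Gamma\in\mathcal S^p$:

$$H_kd+J_k^*\Gamma=-\nabla F_{\sigma_k}(y^k),\qquad \operatorname{sym}\big(\theta_kS_k^{-1}(J_kd)-S_k\Gamma\big)=0, \tag{3.4}$$

$$H_kd+J_k^*\Gamma=0,\qquad \operatorname{sym}\big(\theta_kS_k^{-1}(J_kd)-S_k\Gamma\big)=-I. \tag{3.5}$$

Their common coefficient matrix is that of [14] for problem (3.1), with the multiplier estimate $\theta_kS_k^{-1}$. Define a symmetric matrix $N_k\succ0$ and a norm by

$$\|d\|_k^2=d^TN_kd=d^TH_kd+\theta_k\|S_k^{-1/2}(J_kd)S_k^{-1/2}\|^2. \tag{3.6}$$

**Algorithm B**

*Parameters.* $\beta\in(0,1)$ and $\tau\in\{0,1\}$.

*Initialization.* Choose $y^0\in\mathcal D$ and a symmetric $H_0\succ0$. Set $\sigma_0=1$ and $k=0$.

*Step 1.* If $\nabla F_{\sigma_k}(y^k)=0$, stop. Otherwise solve (3.4) for $(d^{k0},\Gamma^{k0})$ and (3.5) for $(d^{k1},\Gamma^{k1})$.

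*Step 2.* (Search direction) Put $a_k=\|d^{k0}\|_k$, $b_k=\|d^{k1}\|_k$ and

$$\rho_k=\min\{r_k,\ (1-\xi_k)a_k/b_k\},\qquad d^k=d^{k0}+\rho_kd^{k1},\qquad \Gamma_k=\Gamma^{k0}+\rho_k\Gamma^{k1}, \tag{3.7}$$

where $\rho_k=r_k$ if $b_k=0$. Compute the residual

$$\chi_k=\max\{\rho_k,\ \|d^k\|_k,\ \sqrt{\theta_k}\,\|d^k\|_k/\rho_k\}. \tag{3.8}$$

*Step 3.* (Line search) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that $y^k+td^k\in\mathcal D$ and

$$\phi(y^k+td^k)\le\phi(y^k)+t\nabla\phi(y^k)^Td^k+\tfrac t8\|d^k\|_k^2 \tag{3.9}$$

for both $\phi=F_{\sigma_k}$ and $\phi=\rho_kB$. Set $y^{k+1}=y^k+t_kd^k$.

*Step 4.* (Penalty parameter) In the penalized case, if $\chi_k\le1/\sigma_k$ and $z_k>\rho_k$, set $\sigma_{k+1}=2\sigma_k$. In all other situations set $\sigma_{k+1}=\sigma_k$.

*Step 5.* Choose a symmetric $H_{k+1}\succ0$, increase $k$ by one, and go to Step 1.

The algorithm can stop only in the plain case. It then stops at a KKT point with multiplier zero.

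**Lemma 3.1** *The SLEs (3.4) and (3.5) have unique solutions. Moreover,*

$$N_kd^{k0}=-\nabla F_{\sigma_k}(y^k),\qquad N_kd^{k1}=-\nabla B(y^k),\qquad b_k\le\sqrt{p/\theta_k}, \tag{3.10}$$

$$\Gamma_k=\rho_kS_k^{-1}+\theta_kS_k^{-1}(J_kd^k)S_k^{-1},\qquad \nabla F_{\sigma_k}(y^k)+J_k^*\Gamma_k=-H_kd^k. \tag{3.11}$$

*Proof* Since $S_k\succ0$, the map $\Gamma\mapsto\operatorname{sym}(S_k\Gamma)$ is a bijection of $\mathcal S^p$. The second equations of (3.4) and (3.5) are therefore equivalent to

$$\Gamma=\theta_kS_k^{-1}(J_kd)S_k^{-1}\quad\text{and}\quad\Gamma=S_k^{-1}+\theta_kS_k^{-1}(J_kd)S_k^{-1},$$

respectively. Substitution into the first equations gives the two equations in (3.10), which are uniquely solvable. Formula (3.11) follows by linearity. Finally,

$$b_k^2=-\nabla B(y^k)^Td^{k1}=-\operatorname{Tr}\big(S_k^{-1/2}(J_kd^{k1})S_k^{-1/2}\big)\le\sqrt{p/\theta_k}\;b_k.\qquad□$$

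**Lemma 3.2** *Algorithm B is well defined. If it does not stop at $y^k$, then $\rho_k>0$ and $0<\xi_ka_k\le\|d^k\|_k\le2a_k$. The number $e_k=a_k^2-\rho_k^2b_k^2$ satisfies $e_k\ge\xi_ka_k^2$, and $e_k\le2\xi_ka_k^2$ if $\rho_k<r_k$. Furthermore,*

$$F_{\sigma_k}(y^{k+1})-F_{\sigma_k}(y^k)\le-t_k\big(\tfrac38\|d^k\|_k^2+\tfrac12e_k\big), \tag{3.12}$$

$$\rho_k\big(B(y^{k+1})-B(y^k)\big)\le-t_k\big(\tfrac38\|d^k\|_k^2-\tfrac12e_k\big). \tag{3.13}$$

*Proof* By (3.10), $a_k>0$, so $\rho_k>0$. We have $\rho_kb_k\le(1-\xi_k)a_k$, with equality if $\rho_k<r_k$. This gives the bounds on $\|d^k\|_k$ and $e_k$. Since $d^k\ne0$, $\mathcal D$ is open and both functions in (3.9) are differentiable, all small $t>0$ pass the line search.

By (3.10),

$$\nabla F_{\sigma_k}(y^k)^Td^k=-(d^{k0})^TN_kd^k=-\tfrac12(\|d^k\|_k^2+e_k),$$

$$\rho_k\nabla B(y^k)^Td^k=-\rho_k(d^{k1})^TN_kd^k=-\tfrac12(\|d^k\|_k^2-e_k).$$

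Inserting these into (3.9) gives (3.12) and (3.13). □

In the plain case we put $\Lambda_k=\Gamma_k$. In the penalized case, (3.11) shows that $\Gamma_k$ has the block structure of $\mathcal G$. We then write

$$\Gamma_k=\operatorname{diag}(\Lambda_k,\operatorname{Diag}u_k^+,\operatorname{Diag}u_k^-,u_k^0),\qquad \mu_k=u_k^+-u_k^-,$$

$$\pi_k=\tau\operatorname{Tr}\Lambda_k+\sum_{j=1}^l(u_{k,j}^++u_{k,j}^-)+u_k^0.$$

## 4 Global convergence

From now on the sequence $\{y^k\}$ is infinite. The following assumption, which is A5 of [14], is in force throughout this section.

**B1** There are $c_1,c_2>0$ with $c_1I\preceq H_k\preceq c_2I$ for all $k$.

We first show that $\chi_k$ measures optimality, including the sign of the multiplier.

**Lemma 4.1** *Suppose that $x^k\to x^*$ and $\chi_k\to0$ along an infinite index set $\mathcal K$. Then the following hold along $\mathcal K$.*

1. *$\Gamma_k\succeq0$ for large $k$, $\nabla_xL(x^k,\Lambda_k,\mu_k)\to0$, and $\Lambda_k(\mathcal A(x^k)-\tau z_kI)\to0$.*
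2. *In the penalized case, $\pi_k-\sigma_k\to0$ and, for large $k$,*
$$\langle\Lambda_k,\mathcal A(x^k)\rangle+\mu_k^Th(x^k)\ge\pi_kz_k-2p\rho_k. \tag{4.1}$$
3. *If $\tau=1$, or if (M) holds at $x^*$, then $\|\Lambda_k\|+\|\mu_k\|=O(\sigma_k)$.*

*Proof* By (3.11), (3.6) and (3.8),

$$\|S_k^{1/2}\Gamma_kS_k^{1/2}-\rho_kI\|\le\sqrt{\theta_k}\,\|d^k\|_k\le\chi_k\rho_k.$$

Once $\chi_k\le1$, this gives $\Gamma_k\succeq0$ and $\langle S_k,\Gamma_k\rangle\le2p\rho_k$. Written out by blocks, the last inequality is (4.1).

By B1, $d^k\to0$ and $H_kd^k\to0$. The $x$-part of $\nabla F_{\sigma_k}(y^k)+J_k^*\Gamma_k$ is $\nabla_xL(x^k,\Lambda_k,\mu_k)$, and its $z$-part is $\sigma_k-\pi_k$. Both tend to zero by (3.11).

The maps $J_k$ do not depend on $z_k$, so they are bounded on $\mathcal K$. Since $\|\theta_kS_k^{-1}\|\le1$,

$$\Gamma_kS_k=\rho_kI+\theta_kS_k^{-1}(J_kd^k)\to0.$$

This proves (1) and (2).

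In the penalized case, $\tau\operatorname{Tr}\Lambda_k+\|\mu_k\|_1\le\pi_k=O(\sigma_k)$. This proves (3) for $\tau=1$. Now let $\tau=0$, and take $w$ from (M). There is $c>0$ with $\mathcal A(x^k)+D\mathcal A(x^k)w\preceq-cI$ for large $k\in\mathcal K$. By (1),

$$c\operatorname{Tr}\Lambda_k\le-\langle\Lambda_k,\mathcal A(x^k)\rangle-w^TD\mathcal A(x^k)^*\Lambda_k=O(1+\|\mu_k\|)=O(\sigma_k).\qquad□$$

If $\{\sigma_k\}$ is bounded, it is eventually equal to a constant $\sigma$. In that situation we discard finitely many iterations and write $F=F_\sigma$.

**Lemma 4.2** *Let $\{\sigma_k\}$ be bounded, and let $y^*$ be an accumulation point of $\{y^k\}$. Then $F(y^k)$ decreases strictly to $F(y^*)$, and $y^{k+1}-y^k\to0$. If $y^*\in\mathcal D$, then $\nabla F(y^*)=0$.*

*Proof* Inequality (3.12) gives the first assertion and shows that $t_k\|d^k\|_k^2\to0$. The second follows from $c_1\|y^{k+1}-y^k\|^2\le t_k\|d^k\|_k^2$.

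Suppose that $y^*\in\mathcal D$ and $\nabla F(y^*)\ne0$, and take a subsequence converging to $y^*$. On it, $N_k$ is bounded and uniformly positive definite, and $\xi_k$ is bounded away from zero. By (3.10) and Lemma 3.2, $d^k$ is bounded and $\|d^k\|_k$ is bounded away from zero.

The gradients $\nabla F$ and $\nabla B$ are uniformly continuous near $y^*$, and $\rho_k\le1$. Hence there is $\bar t\in(0,1]$ such that every $t\in(0,\bar t]$ passes the line search at all late indices of the subsequence. There $t_k\ge\beta\bar t$, which contradicts $t_k\|d^k\|_k^2\to0$. □

The next lemma is the central estimate. Near the boundary, a step whose residual is not small decreases a whole family of barrier functions in proportion to its length.

**Lemma 4.3** *Let $\{\sigma_k\}$ be bounded, let $y^*$ be a boundary point of $\mathcal D$, and let $\varepsilon>0$. There is a neighborhood $U$ of $y^*$ such that, whenever $y^k\in U$, $\chi_k>\varepsilon$ and $\sqrt{\theta_k}\le\nu\le r_k$,*

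$$(F+\nu B)(y^{k+1})-(F+\nu B)(y^k)\le-\frac{\varepsilon}{4}\,t_k\|d^k\|_k. \tag{4.2}$$

*Proof* By (3.10) and B1, $a_k\le\|\nabla F(y^k)\|/\sqrt{c_1}$. Also, $B(y)\to+\infty$ as $y\to y^*$ in $\mathcal D$. By (3.2), we can therefore choose $M\ge1$ and then $U$ so that $y^k\in U$ implies

$$a_k\le M,\qquad r_k\le\varepsilon,\qquad \xi_k\le\frac{\varepsilon^2}{32pM^2}.$$

In particular $\rho_k\le\varepsilon$, so $\chi_k>\varepsilon$ means that

$$\max\{1,\sqrt{\theta_k}/\rho_k\}\,\|d^k\|_k>\varepsilon. \tag{4.3}$$

*Case A: $\rho_k=r_k$.* Then $\sqrt{\theta_k}\le\nu\le\rho_k$, and (4.3) gives $\|d^k\|_k>\varepsilon$. Add $\nu/\rho_k$ times (3.13) to (3.12). Since $e_k\ge0$ and $\nu/\rho_k\le1$, the left side of (4.2) is at most $-\frac38t_k\|d^k\|_k^2$. This proves (4.2).

*Case B: $\rho_k<r_k$.* By (3.7) and (3.10),

$$\frac{\rho_k}{\sqrt{\theta_k}}=\frac{(1-\xi_k)a_k}{b_k\sqrt{\theta_k}}\ge\frac{a_k}{2\sqrt p}.$$

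Thus (4.3) gives

$$\|d^k\|_k\ge\varepsilon\min\Big\{1,\frac{a_k}{2\sqrt p}\Big\}\ge\frac{\varepsilon a_k}{2M\sqrt p}.$$

By Lemma 3.2,

$$e_k\le2\xi_ka_k^2\le\frac{8pM^2\xi_k}{\varepsilon^2}\|d^k\|_k^2\le\tfrac14\|d^k\|_k^2.$$

The right sides of (3.12) and (3.13) are now both at most $-\frac14t_k\|d^k\|_k^2$. So the left side of (4.2) is at most $-\frac14t_k(1+\nu/\rho_k)\|d^k\|_k^2$. Since $\nu\ge\sqrt{\theta_k}$, (4.3) gives (4.2). □

We apply this estimate with two choices of $\nu$. The first shows that the iterates cannot leave a spurious accumulation point. The second shows that they cannot converge to it.

**Lemma 4.4** *Let $\{\sigma_k\}$ be bounded, and let $y^*$ be an accumulation point of $\{y^k\}$ with $\nabla F(y^*)\ne0$. Then $y^k\to y^*$ and $\chi_k\to0$ along some infinite index set.*

*Proof* Suppose not. Then there are $\varepsilon>0$ and a closed ball $U$ centered at $y^*$ such that $\chi_k>\varepsilon$ for all large $k$ with $y^k\in U$. By Lemma 4.2, $y^*$ is a boundary point of $\mathcal D$. Shrink $U$ so that Lemma 4.3 applies, $\nabla F\neq0$ on $U$, and

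$$B>0,\qquad \exp(-B/(2p))\le\frac1{1+B}\qquad\text{on }U\cap\mathcal D. \tag{4.4}$$

By Lemma 4.2, every accumulation point $y'\in U$ satisfies $\det S(y')=0$ and $F(y')=F(y^*)$.

Consider

$$V(y)=F(y)-2p(\det S(y))^{1/(2p)}.$$

This function is continuous on the closure of $\mathcal D$ and equals $F(y^*)$ at every accumulation point in $U$. On $\mathcal D$ we have $V=F+\varphi(B)$, where $\varphi(s)=-2p\exp(-s/(2p))$ is concave.

For $y^k\in U$, (3.3) and (4.4) show that $\nu=\varphi'(B(y^k))$ lies in $[\sqrt{\theta_k},r_k]$. Concavity and Lemma 4.3 give

$$V(y^{k+1})-V(y^k)\le-\frac{\varepsilon\sqrt{c_1}}4\|y^{k+1}-y^k\| \tag{4.5}$$

for all large $k$ with $y^k\in U$.

We claim that $y^k\to y^*$. Otherwise there is $\delta>0$, smaller than the radius of $U$, such that $\|y^k-y^*\|>\delta$ infinitely often. Choose $k_i\to\infty$ with $y^{k_i}\to y^*$, and let $j_i$ be the first index after $k_i$ with $\|y^{j_i}-y^*\|>\delta$. The steps tend to zero, so we may assume that $y^{j_i}\to y'$ with $\|y'-y^*\|=\delta$. Summing (4.5) over $k_i\le k<j_i$ and passing to the limit gives

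$$0=V(y')-V(y^*)\le-\varepsilon\sqrt{c_1}\,\delta/4.$$

This is impossible, and the claim follows.

Now $y^k\in U$ for all large $k$. Apply Lemma 4.3 with $\nu=r_k=1/(1+B(y^k))$. By concavity of the logarithm, the sequence

$$F(y^k)+\log(1+B(y^k))$$

is eventually nonincreasing. But $F(y^k)\to F(y^*)$ and $B(y^k)\to+\infty$, a contradiction. □

**Lemma 4.5** *Let $\{\sigma_k\}$ be bounded. Then every accumulation point $x^*$ of $\{x^k\}$ is feasible and is an asymptotic KKT point. It is a KKT point if $\tau=1$ or if (M) holds at $x^*$.*

*Proof* In the plain case, $x^*$ is feasible. If $\nabla f(x^*)=0$, it is a KKT point with multiplier zero. Otherwise Lemmas 4.4 and 4.1 give the assertions.

In the penalized case, $z_k>0$ and $f(x^k)+\sigma z_k$ is decreasing. Hence $z_k$ is bounded along a subsequence on which $x^k\to x^*$, and some $y^*=(x^*,z^*)$ is an accumulation point of $\{y^k\}$. Since $\partial F/\partial z=\sigma\ne0$, Lemma 4.4 gives an index set $\mathcal K$ on which $y^k\to y^*$ and $\chi_k\to0$.

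The penalty parameter no longer changes, so Step 4 implies $z_k\le\rho_k$ for large $k\in\mathcal K$. Thus $v(x^k)<z_k\to0$ on $\mathcal K$, and $x^*\in\Omega$. By Lemma 4.1(3), $\tau z_k\Lambda_k\to0$. Lemma 4.1(1) now gives (2.1). If $\tau=1$ or (M) holds, the multipliers are bounded by Lemma 4.1(3), and $x^*$ is a KKT point. □

We turn to the case of an unbounded penalty parameter.

**Lemma 4.6** *Suppose that $x^k\to x^*$ along an infinite set $\mathcal K$ of iterations at which $\sigma_k$ is doubled.*

1. *If $x^*\notin\Omega$, then $x^*$ is an infeasible stationary point.*
2. *If $x^*\in\Omega$, and either $\tau=1$ or (M) holds at $x^*$, then (E) fails at $x^*$.*
3. *If $x^*\in\Omega$ and $\tau=0$, then $x^*$ is an asymptotic KKT point.*

*Proof* On $\mathcal K$ we have $\sigma_k\to\infty$, $\chi_k\to0$ and $z_k>\rho_k$. Lemma 4.1 applies, and its first part proves (3). Put

$$Q_k=\langle\Lambda_k,\mathcal A(x^k)\rangle+\mu_k^Th(x^k),\qquad \eta_k=\tau\operatorname{Tr}\Lambda_k+\|\mu_k\|_1.$$

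For large $k\in\mathcal K$ we have $\eta_k\le\pi_k$. By (4.1) and the definition of $v$,

$$(\pi_k-2p)z_k\le Q_k\le\eta_kv(x^k). \tag{4.6}$$

Since $v(x^k)<z_k$, it follows that $\eta_k\ge\pi_k-2p\to\infty$ and

$$0\le\eta_kv(x^k)-Q_k\le2p\,v(x^k).$$

Divide this relation and $\nabla_xL(x^k,\Lambda_k,\mu_k)\to0$ by $\|\Lambda_k\|+\|\mu_k\|$, which tends to infinity. Any accumulation point of the normalized multipliers satisfies (2.3) at $x^*$. This proves (1).

For (2), suppose that (E) holds, and let $\bar x^k$ be a point of $\Omega$ nearest to $x^k$. Then $\bar x^k\to x^*$ and $\|\bar x^k-x^k\|\le\kappa z_k$ for large $k\in\mathcal K$. By Lemma 4.1, the multipliers are $O(\sigma_k)$, and the vectors

$$g_k=D\mathcal A(x^k)^*\Lambda_k+\nabla h(x^k)\mu_k$$

are bounded. Continuous differentiability and (4.6) give

$$\begin{aligned}0&\ge\langle\Lambda_k,\mathcal A(\bar x^k)\rangle+\mu_k^Th(\bar x^k)\\&=Q_k+g_k^T(\bar x^k-x^k)+o(\sigma_kz_k)\\&\ge\big(\pi_k-O(1)-o(\sigma_k)\big)z_k.\end{aligned}$$

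The last expression is eventually positive, because $\pi_k-\sigma_k\to0$ and $z_k>0$. This contradiction proves (2). □

For analytic data we need a Łojasiewicz inequality that holds without a constraint qualification and tolerates a small barrier term.

**Lemma 4.7** *Let $F$ and $\mathcal G$ be real analytic, and let $U$ be a closed ball centered at $y^*$. There are $c,s_0>0$ and $\gamma\in(0,1)$ such that*

$$\Psi(y,\rho,X):=\|\nabla F(y)+\rho\nabla B(y)+D\mathcal G(y)^*X\|+\|S(y)^{1/2}X\|\ge cs^\gamma$$

*whenever $y\in U\cap\mathcal D$, $s=F(y)-F(y^*)\in(0,s_0)$, $0\le\rho\le s^2$ and $X\in\mathcal S^p$.*

*Proof* For $s>0$, let $T_s$ be the set of triples $(y,\rho,X)$ with $y\in U\cap\mathcal D$, $F(y)-F(y^*)=s$, $0\le\rho\le s^2$ and $X\in\mathcal S^p$. This family is globally subanalytic. So is $\Psi$ for $y\in U\cap\mathcal D$, because $\nabla B=D\mathcal G^*S^{-1}$ and the matrix inverse and square root are semialgebraic.

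By Lemma 2.2(1), $T_s$ is either empty for all small $s$ or nonempty for all small $s$. Only the second case needs proof. Put $\psi(s)=\inf_{T_s}\Psi$, which is globally subanalytic. By Lemma 2.2(2), there is a globally subanalytic curve $(y(s),\rho(s),X(s))\in T_s$ on which $\Psi\le\psi(s)+s$.

The curves $y(s)$ and $Y(s)=S(y(s))^{1/2}$ are bounded. Their Puiseux expansions give $\|\dot y\|+\|\dot Y\|=O(s^{-\gamma})$ for some $\gamma\in(0,1)$. The expansion of $\det S(y(s))>0$ gives $\frac d{ds}B(y(s))=O(1/s)$.

Differentiating $F(y(s))=F(y^*)+s$ and $\mathcal G(y(s))=-Y(s)^2$, we obtain

$$1=(\nabla F+\rho\nabla B+D\mathcal G^*X)^T\dot y-\rho\frac d{ds}B(y(s))+2\langle YX,\dot Y\rangle.$$

Therefore $1\le C(\psi(s)+s)s^{-\gamma}+Cs$ for a constant $C$. It follows that $\psi(s)\ge s^\gamma/(2C)$ for small $s$. □

**Lemma 4.8** *Let $f$, $h$ and $\mathcal A$ be real analytic. If $\{\sigma_k\}$ is bounded and $\{x^k\}$ has an accumulation point, then $\sum_k\|y^{k+1}-y^k\|<\infty$.*

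*Proof* As in the proof of Lemma 4.5, $\{y^k\}$ has an accumulation point $y^*$. By Lemma 4.2, the numbers $s_k=F(y^k)-F(y^*)$ are positive and decrease to zero. Take $U$ and $\gamma$ as in Lemma 4.7, and consider a large $k$ with $y^k\in U$.

For $\rho\in\{0,\rho_k\}$, put $d=d^{k0}+\rho d^{k1}$ and $X=\theta_kS_k^{-1}(J_kd)S_k^{-1}$. By (3.10), the first term of $\Psi(y^k,\rho,X)$ is $\|H_kd\|$. By (3.3), the second is at most $\|d\|_k$. Hence $\Psi\le(1+\sqrt{c_2})\|d\|_k$. Lemma 4.7 gives a constant $c'>0$ with

$$a_k\ge c's_k^\gamma,\qquad\text{and}\qquad\|d^k\|_k\ge c's_k^\gamma\ \text{ if }\rho_k\le s_k^2.$$

If instead $\rho_k>s_k^2$, then $r_k>s_k^2$, and (3.2) gives $\xi_k\ge1/(2+2\log(1/s_k))$. Fix $\gamma'\in(\gamma,1)$. In both cases,

$$\max\{\|d^k\|_k,\sqrt{\xi_k}\,a_k\}\ge s_k^{\gamma'}$$

once $k$ is large. By (3.12),

$$s_k-s_{k+1}\ge\tfrac38t_k\big(\|d^k\|_k^2+\xi_ka_k^2\big)\ge\tfrac38\sqrt{c_1}\,s_k^{\gamma'}\|y^{k+1}-y^k\|.$$

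Concavity of $s^{1-\gamma'}$ now gives a constant $C'$ such that

$$\|y^{k+1}-y^k\|\le C'\big(s_k^{1-\gamma'}-s_{k+1}^{1-\gamma'}\big) \tag{4.7}$$

for all large $k$ with $y^k\in U$. Choose a large $k_0$ for which $\|y^{k_0}-y^*\|+C's_{k_0}^{1-\gamma'}$ is less than the radius of $U$. By induction and (4.7), all later iterates lie in $U$. Summing (4.7) completes the proof. □

For the general problem we use two further assumptions.

**B2** The sequence $\{x^k\}$ is bounded.

**B3** No accumulation point of $\{x^k\}$ is an infeasible stationary point. Every feasible accumulation point satisfies (E) and, if $\tau=0$, also (M).

**Theorem 4.1** *Let $f$, $h$ and $\mathcal A$ be continuously differentiable, and let B1 hold. Then Algorithm B either stops at a KKT point of (1.1) or generates an infinite sequence with the following properties.*

*(a) If $l=0$ and $\tau=0$, then $x^k\in\mathcal F_0$ and $f(x^{k+1})<f(x^k)$ for all $k$. Every accumulation point is an asymptotic KKT point. It is a KKT point if it satisfies (M), which in this case is Robinson's constraint qualification.*

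*(b) For any $l$ and either mode, if B2 and B3 hold, then $\sigma_k$ is eventually constant and every accumulation point of $\{x^k\}$ is a KKT point.*

*(c) In the setting of (a) or (b), suppose that the data are real analytic and that $\{x^k\}$ has an accumulation point. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and the whole sequence converges to that point.*

*(d) For any $l$, if $\tau=0$ and B2 holds, then at least one accumulation point is an asymptotic KKT point or an infeasible stationary point.*

*Proof* In (a), $\sigma_k$ is constant, so Lemmas 3.2 and 4.5 apply.

If B2 holds and $\{\sigma_k\}$ is unbounded, the iterates at which $\sigma_k$ is doubled have an accumulation point. By Lemma 4.6(1) and (2), this point violates B3. So $\{\sigma_k\}$ is bounded in (b), and Lemma 4.5 gives the conclusion.

Part (c) follows from Lemma 4.8. Part (d) follows from Lemma 4.5 if $\{\sigma_k\}$ is bounded, and from Lemma 4.6(1) and (3) otherwise. □

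**Corollary 4.1** *Let $\tau=0$, let B1 and B2 hold, and let (R) hold at every accumulation point of $\{x^k\}$. Then every accumulation point is a KKT point. For real analytic data, the whole sequence converges. In particular, these conclusions hold if the problem satisfies A1 of [14] and the run satisfies B1 and B2.*

*Proof* Lemma 2.1 gives B3, so Theorem 4.1(b) and (c) apply. All accumulation points lie in $\mathcal F$, where A1 implies (R). □

**Remark 4.1** Assumption B3 allows dependent equality constraints. For instance, it is unaffected by repeating an equation, which destroys both (R) and A1. In the elastic mode it also allows $\mathcal F_0=\emptyset$.

## 5 Examples

The first example shows that the words "or a stationary point" cannot be deleted from Theorem 4.1 of [14]. Consider

$$\min\ \tfrac94x_1^2+\tfrac12(x_2-1)^2+\tfrac12(x_3+4)^2+\tfrac12x_4^2\quad\text{s.t.}\quad\begin{pmatrix}2x_1^2-x_2&x_4\\x_4&-x_3\end{pmatrix}\preceq0. \tag{5.1}$$

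The objective is strongly convex, the constraint is matrix convex, and the minimizer is $(0,1,0,0)$. Since $D\mathcal A(x)$ is surjective for every $x$, A1 holds. At the origin, the only solution of $\nabla_xL=0$ is $\Lambda=\operatorname{diag}(-1,4)$. So the origin is not a KKT point.

**Proposition 5.1** *Apply Algorithm A of [14] to (5.1), with $H_k=I$, $\bar\Lambda_k=I$ and the parameter values $\alpha=1/4$, $\beta=\xi=1/2$ used there. For some strictly feasible starting points, A1–A5 hold and the iterates converge to the origin.*

*Proof* We first recall the iteration in this setting. Let $(d(\varrho),\Lambda(\varrho))$ be the unique solution of

$$d+D\mathcal A(x)^*\Lambda=-\nabla f(x),\qquad D\mathcal A(x)d+\operatorname{sym}(\mathcal A(x)\Lambda)=-\varrho I. \tag{5.2}$$

The algorithm forms $d^0=d(0)$ and $d^1=d(\|d^0\|)$, and searches along $d=d(\delta\|d^0\|)$. When $\nabla f^Td^1>\max\{0,\nabla f^Td^0\}$, it takes

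$$\delta=\min\Big\{\frac12,\ \frac{|\nabla f^Td^0|}{2|\nabla f^T(d^1-d^0)|}\Big\}. \tag{5.3}$$

The unit step is accepted if $\mathcal A(x+d)\prec0$ and $f(x+d)\le f(x)+\frac14\nabla f^Td$.

Let $x_4=0$, $s_1=x_2-2x_1^2>0$ and $s_2=x_3>0$. The solution of (5.2) is $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$ with

$$\lambda_1=\frac{-1+x_2-18x_1^2+\varrho}{1+s_1+16x_1^2},\qquad\lambda_2=\frac{4+x_3+\varrho}{1+s_2},$$

$$d=\big(-(\tfrac92+4\lambda_1)x_1,\ 1-x_2+\lambda_1,\ \lambda_2-4-x_3,\ 0\big).$$

Write $s_i=\zeta_ix_1^2$, with $x_1\ne0$ small and $\zeta$ near $\zeta^*=(\frac1{10},\frac1{10})$. For $\varrho=O(x_1^2)$ we get

$$\lambda_1=-1+O(x_1^2),\quad\lambda_2=4+O(x_1^2),\quad d_1=-\tfrac12x_1+O(x_1^3),\quad d_2,d_3=O(x_1^2).$$

From (5.2) and the symmetry of its coefficient matrix,

$$\Delta:=-\nabla f^Td^0=\|d^0\|^2+\sum_is_i\lambda_i(0)^2=(\tfrac14+\zeta_1+16\zeta_2)x_1^2+O(x_1^4),$$

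$$\nabla f^Td(\varrho)=-\Delta+\varrho T,\qquad T=\operatorname{Tr}\Lambda(0)=3+O(x_1^2).$$

Since $\|d^0\|\sim|x_1|/2$, rule (5.3) applies and its second term is the smaller. The search direction therefore has $\varrho=\Delta/(2T)$ and $\nabla f^Td=-\Delta/2$.

A unit step keeps $x_4=0$ and gives

$$s_1^+=(1-\lambda_1)s_1+\varrho-2d_1^2,\qquad s_2^+=(1-\lambda_2)s_2+\varrho.$$

In the coordinates $(x_1,\zeta)$ this is a rational map, analytic near $(0,\zeta^*)$, of the form

$$x_1^+=\tfrac12x_1+O(x_1^3),\qquad \zeta^+=\frac13\begin{pmatrix}26&32\\2&-4\end{pmatrix}\zeta+\frac16\begin{pmatrix}-11\\1\end{pmatrix}+O(x_1^2).$$

The point $(0,\zeta^*)$ is fixed. Near it, and for $x_1\neq0$, we have $x_1^+\ne0$ and $\zeta^+>0$, so the new point is strictly feasible. Also, as $(x_1,\zeta)\to(0,\zeta^*)$,

$$f(x+d)-f(x)-\tfrac14\nabla f^Td=-\tfrac38\Delta+\tfrac9{16}x_1^2+O(x_1^4)=\big(-\tfrac{27}{160}+o(1)\big)x_1^2.$$

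Thus the unit step is accepted near the fixed point.

The Jacobian at the fixed point has eigenvalues $1/2$, $28/3$ and $-2$. By the stable manifold theorem for hyperbolic fixed points [25], there is an invariant curve through $(0,\zeta^*)$, tangent to the $x_1$-axis, whose orbits stay near that point and converge to it. Any sufficiently close point of this curve with $x_1\ne0$ gives a run with $x^k\to0$. Assumptions A2–A5 clearly hold for this run. □

The starting points just constructed form a curve; we do not claim that the failure is typical. By Theorem 4.1(a), Algorithm B with $\tau=0$ and B1 converges to the minimizer of (5.1) from every strictly feasible start.

The second example shows that asymptotic KKT points cannot be replaced by KKT points in the first conclusion of Theorem 4.1(a). Consider

$$\min x_1\quad\text{s.t.}\quad\operatorname{diag}(x_2-x_1^3,\ -x_2)\preceq0.$$

Stationarity of the Lagrangian requires $3x_1^2\Lambda_{11}=1$ and $\Lambda_{22}=\Lambda_{11}$. Complementarity then forces $x=0$, which is impossible. So there is no KKT point.

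The feasible level sets are compact. Condition (M) holds at every feasible $x\ne0$, with $w=(0,x_1^3/2-x_2)$. Under B1 and with $\tau=0$, Theorem 4.1(a) therefore shows that Algorithm B converges to the minimizer $x=0$.

## 6 Concluding remarks

Two SLEs with one coefficient matrix per iteration suffice for global convergence to KKT points of NLSDP under B1–B3, without nondegeneracy. Without equality constraints and from a strictly feasible start, B1 alone gives a feasible descent method whose accumulation points all satisfy the asymptotic KKT conditions.

The analysis has limits. We prove no rate of convergence and report no numerical tests. When B3 fails and the penalty parameter is unbounded, our results describe only the iterates at which that parameter is increased.
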